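\documentclass{llncs}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{cite}

\let\oldendproof\endproof
\def\endproof{\qed\oldendproof}
\def\Nishio{\mathop{\mathrm{Nishio}}}
\def\Extend{\mathop{\mathrm{Extend}}}

\begin{document}
\title{Single-digit Sudoku, One Block at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give a simpler proof of Eppstein's theorem that single-digit ``Nishio'' deduction in $n\times n$ Sudoku with square blocks takes time $o(2^n)$: ordinary memoized backtracking achieves this bound if it fills the blocks in order. It also matches his time bound for rectangular blocks, when operations on $O(n)$-bit words take constant time. We then reprove his NP-hardness results by a direct encoding of satisfiability.
\end{abstract}

\section{Introduction}

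A Sudoku grid has $n=ab$ rows and $n$ columns, and is tiled by $n$ blocks, each $a$ cells high and $b$ cells wide. In newspaper puzzles, $a=b=3$. The solver must complete a partly filled grid so that each of $n$ digits occurs once in every row, column, and block. For variable $n$ this is NP-hard~\cite{YatSet}. People usually proceed by making smaller deductions, and a program that grades puzzles or explains their solutions must be able to make the same ones.

One such deduction, \emph{Nishio}, looks at a single digit. It rules out a cell if putting the digit there leaves no way to place its other $n-1$ copies. Eppstein~\cite{Epp12} showed how to make all of these eliminations in time $O(ab\,A_{b,a})$, counting operations on bit vectors of length $O(n)$ as single steps. Here $A_{b,a}$ is the number of \emph{almost-balanced} $b\times a$ matrices, the $0$--$1$ matrices whose row sums differ by at most one. For square blocks he showed that this time is $2^{n-\Omega(\sqrt n\log n)}=o(2^n)$. His construction was recently used by Eppstein and Zhang~\cite{EppZha} in an algorithm for complete puzzles. We know of no other proof of the bound.

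Eppstein's algorithm advances one column at a time and remembers only the rows that it has used. The blocks must then be accounted for indirectly. He encodes sets of rows as matrices, generates the almost-balanced ones, and proves a lemma in two directions: placing the digit once per block keeps the matrices almost balanced, and keeping them almost balanced places the digit once per block.

Our main result is a proof of the same theorem that needs neither this construction nor its lemma. We advance one \emph{block} at a time, and remember the used rows and columns. This enforces the rules of the puzzle just as they are stated. It seems to allow $4^n$ states, but one observation cuts that number down: a row of blocks in which $h$ blocks have been filled has exactly $h$ used rows, and likewise for columns. The number of states at each step is therefore at most a product of binomial coefficients, from which both time bounds can be read off. We also give a short proof of Eppstein's secondary result, that Nishio deduction is NP-hard.

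\section{Nishio}

Following~\cite{Epp12}, a \emph{valid placement} is a set of cells meeting every row, column, and block exactly once. Given the set $S$ of cells still open to a digit, we must compute $\Nishio(S)$, the union of the valid placements contained in~$S$.

We call the $2n$ rows and columns \emph{lines}, and identify each cell with the set of two lines through it. Thus, two cells are disjoint when they share neither a row nor a column. A \emph{band} is a row of blocks and a \emph{stack} is a column of blocks. Each of the $b$ bands has $a$ blocks and $a$ rows, and each of the $a$ stacks has $b$ blocks and $b$ columns.

Several methods for this problem predate Eppstein's theorem. Pattern overlay~\cite{Bro} tests every valid placement, of which there are $m!^{2m}$ for $m\times m$ blocks~\cite{Dah}. Bipartite matching between rows and columns takes polynomial time, but overlooks the blocks and so can miss eliminations~\cite{Epp05}. Treating cells as row--column--block triples gives an instance of 3-dimensional matching, to which Bj\"orklund's randomized $2^n n^{O(1)}$-time algorithm applies~\cite{Bjo}.

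The tools that we use are standard. Like Eppstein's, our algorithm is a dynamic program over subsets in the manner of Bellman, Held, and Karp~\cite{Bel,HelKar}. Processing the triples of a matching problem in order of one coordinate is a familiar technique (see, e.g.,~\cite{Zeh}), as is choosing an order that leaves few states reachable~\cite{Koi}. Collecting all the choices that lie on successful paths of a dynamic program is known from constraint programming~\cite{Tri,Pes}, and we do it by depth-first search as Eppstein does. What we add is the choice of the block order and its analysis.

\section{Algorithm}
\label{sec:alg}

Number the blocks from $1$ to $n$, going down the first stack, then down the second, and so on. Let $S_k$ be the part of $S$ in block~$k$.

\begin{definition}
For $0\le k\le n$, a \emph{$k$-prefix} is a sequence of pairwise disjoint cells $e_1\in S_1,\dots,e_k\in S_k$. Its \emph{state} is the set $e_1\cup\dots\cup e_k$ of the $2k$ lines that it uses.
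\end{definition}

Since $n$ disjoint cells use all $2n$ lines, the $n$-prefixes are the valid placements in~$S$. The algorithm calls $\Extend(0,\emptyset)$ and outputs the marked cells, where $\Extend(k,X)$ is the following backtracking routine.
\begin{enumerate}
\item If $k=n$, return true. If an answer for $X$ has been stored, return that answer.
\item For every cell $e\in S_{k+1}$ disjoint from $X$, call $\Extend(k+1,X\cup e)$, and mark $e$ if the call returns true.
\item Store and return the answer for $X$: true if any call in step~2 returned true, and false otherwise.
\end{enumerate}

\begin{lemma}
\label{lem:correct}
The routine is called on exactly the states of prefixes, and it marks exactly the cells of $\Nishio(S)$.
\end{lemma}

\begin{proof}
Step~2 lengthens a prefix by one cell in every possible way, which gives the first claim by induction on~$k$. By downward induction, $\Extend(k,X)$ returns true if and only if there are cells $e_{k+1}\in S_{k+1},\dots,e_n\in S_n$ disjoint from each other and from~$X$. So a cell is marked if and only if it can be appended to some prefix and the result continued to an $n$-prefix.
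\end{proof}

Nothing so far depends on the shapes of the blocks or on their order.

\section{Analysis}

The geometry of the grid enters only in counting the states.

\begin{lemma}
\label{lem:count}
Write $k=qb+t$, with $0\le q<a$ and $0\le t\le b$. The number of states of $k$-prefixes is at most
$$N_k=\binom{b}{t}\binom{a}{q+1}^{t}\binom{a}{q}^{b-t}.$$
\end{lemma}

\begin{proof}
The first $k$ blocks are $q$ whole stacks and the top $t$ blocks of the next stack. Each of them uses a new column of its stack and a new row of its band. The state therefore consists of all columns of the first $q$ stacks, $t$ of the $b$ columns of the next stack, $q+1$ of the $a$ rows of each of the top $t$ bands, and $q$ of the $a$ rows of each other band.
\end{proof}

We use the usual estimate $\binom mh\le 2^m/\sqrt m$. For completeness, with $s=\lceil m/2\rceil$,
\begin{equation}
\label{eq:binom}
\max_h\,\binom mh 2^{-m}=\prod_{i=1}^{s}\frac{2i-1}{2i}\le\prod_{i=1}^{s}\sqrt{\frac{2i-1}{2i+1}}=\frac1{\sqrt{2s+1}}\le\frac1{\sqrt m}.
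\end{equation}

\begin{theorem}[Eppstein~\cite{Epp12}]
\label{thm:main}
For blocks of size $a\times b$ and $n=ab$, the set $\Nishio(S)$ can be computed deterministically in time $O(ab\,A_{b,a})$ on a random access machine with $O(n)$-bit words. For square blocks the time is at most
$$2^{\,n-\frac14\sqrt n\log_2 n+O(\sqrt n)}=o(2^n).$$
\end{theorem}

\begin{proof}
The algorithm of Section~\ref{sec:alg} is correct by Lemma~\ref{lem:correct}. It runs step~2 at most once per state, and each run tries at most $ab$ cells. With states held as bit vectors and answers in a table, each try takes constant time (see Section~\ref{sec:impl}). By Lemma~\ref{lem:count} the total time is $O(ab\sum_{k=0}^n N_k)$.

Now $N_k$ is also the number of almost-balanced $b\times a$ matrices with $k$ ones: choose the $t$ rows that have sum $q+1$ rather than $q$, and then place the ones in each row. Hence $\sum_k N_k=A_{b,a}$.

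If $a=b=m$, then $N_k$ is a product of $m+1$ coefficients of the form $\binom mh$, so $N_k\le(2^m/\sqrt m)^{m+1}$. Substituting $m=\sqrt n$ gives the second bound.
\end{proof}

This completes the proof of the main result. The same product also shows that the blocks need not be square for the time to be $o(2^n)$.

\begin{corollary}
Uniformly over all block shapes $a\times b$ with $ab=n$, the set $\Nishio(S)$ can be computed deterministically in time $2^{n-\Omega(\sqrt n\log n)}$.
\end{corollary}

\begin{proof}
Transpose the grid if necessary so that $a\le b$. If $a=1$, the blocks are the rows, and each cell can be tested in polynomial time by bipartite matching. Otherwise, use the algorithm above. The binomial theorem and~\eqref{eq:binom}, with $m=a+1\ge3$, give
$$N_k\le\left(\binom a{q+1}+\binom aq\right)^{b}=\binom{a+1}{q+1}^{b}\le 2^n\left(\min\left\{\frac34,\frac{2}{\sqrt{a+1}}\right\}\right)^{b}.$$
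If $a\le n^{1/4}$, use the first term of the minimum and $b\ge n^{3/4}$. If $a>n^{1/4}$, use the second term and $b\ge\sqrt n$.
\end{proof}

For $9\times9$ Sudoku, $N_0,\dots,N_9$ are $1,9,27,27,81,81,27,27,9,1$. Their sum is $290$, the number of vertices of Eppstein's graph. Although the counts agree, the two search graphs are different. For $2\times2$ blocks with every cell allowed, the transitions from $k=1$ to $k=2$ form two 4-cycles in our search (ignoring directions) and one 8-cycle in his.

\section{Implementation}
\label{sec:impl}

Cells and states are vectors of $2n$ bits, so a union or a disjointness test is one word operation. Building the lists $S_k$ takes time $O(n^2)$, which is within the bound because every $N_k$ is at least one.

For the table of answers we use the textbook array that needs no initialization~\cite[Exercise~2.12]{AHU}. Each stored state is appended, with its answer, to a list, and its position in the list is written into an array indexed by states. An array entry for $X$ is trusted only if it points to an occupied position of the list that holds~$X$. Each access takes constant worst-case time, and only the entries for states that arise are ever touched. If long words and a large address space are unwanted, a binary trie can replace the array. This costs a factor polynomial in $n$, which does not affect either of the $o(2^n)$ bounds.

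\section{Hardness}

Eppstein proves hardness by assembling variable and clause gadgets and then filling out the unused part of the grid. (Gabor and Woeginger~\cite{GabWoe} had earlier proved hardness of a consistency test arising in Sudoku-type elimination strategies.) Here too it helps to choose one cell per block. A valid placement then amounts to a permutation of the rows in each band and of the columns in each stack, the description that underlies the count $m!^{2m}$~\cite{Dah,Epp12}. We keep Eppstein's idea of representing a variable by a cycle with two possible settings, but run the cycle through a whole band. A clause then needs only a single column, and no part of the grid is left to fill. As in~\cite{Epp12}, the input $S$ may be any set of cells.

\begin{theorem}[Eppstein~\cite{Epp12}]
\label{thm:hard}
Deciding whether $\Nishio(S)\ne\emptyset$ is NP-complete, even for square blocks.
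\end{theorem}

\begin{proof}
A valid placement in $S$ is a certificate, so the problem is in NP. We reduce from CNF satisfiability, which is NP-complete~\cite{Kar}. By adding unused variables and repeating clauses, assume that the formula has $m\ge2$ variables $x_i$ and $m$ clauses $C_j$, indexed by the integers modulo~$m$. Take a grid with $m\times m$ blocks. Index the bands, the stacks, and the rows and columns within each block in the same way. In the block of band $i$ and stack $j$, let $S$ contain the cells with local coordinates
$$(j+v,\;c),\quad\text{where $v\in\{0,1\}$, and either $c\ne0$ or the literal $x_i=v$ occurs in $C_j$.}$$
Here the literals $x_i=1$ and $x_i=0$ mean $x_i$ and $\lnot x_i$.

Suppose that $S$ contains a valid placement. If its cell in block $(i,j)$ has $v=1$, then so does its cell in block $(i,j+1)$, since otherwise both would use row $j+1$ of the band. Going around the cycle, all its cells in band $i$ have the same value $v=v_i$. Column $0$ of each stack $j$ is used in some band $i$, so the literal $x_i=v_i$ occurs in~$C_j$. Thus the values $v_i$ satisfy the formula.

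Conversely, suppose that the values $v_i$ satisfy the formula. For each $j$, choose a permutation $\pi_j$ of the indices that sends to $0$ the index of a variable satisfying~$C_j$. In block $(i,j)$ take the cell $(j+v_i,\pi_j(i))$. These cells belong to $S$, and they use distinct rows in each band and distinct columns in each stack. So they form a valid placement.
\end{proof}

In a solvable puzzle $\Nishio(S)$ is never empty. Eppstein's device of adding one variable to all clauses shows that the problem stays hard under this promise of nonemptiness.

\begin{theorem}[Eppstein~\cite{Epp12}]
Computing $\Nishio(S)$ is NP-hard even when the blocks are square and $S$ is promised to contain a valid placement.
\end{theorem}

\begin{proof}
Given a CNF formula, add a new variable $x_0$, unnegated, to every clause, and apply the reduction of Theorem~\ref{thm:hard}. Setting $x_0=1$ satisfies the new formula, so the promise holds. The original formula is satisfiable exactly when some valid placement in $S$ has $v_0=0$, that is, when $\Nishio(S)$ has a cell in row $0$ of block $(0,0)$.
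\end{proof}

\section{Conclusions}

Eppstein's time bound for Nishio does not require a specially constructed graph. Memoized backtracking through the blocks attains it, because the number of used lines in each band and stack is fixed at every step.

Our algorithm remains correct for jigsaw Sudoku, in which the blocks have irregular shapes, but Lemma~\ref{lem:count} no longer applies. Which shapes admit an order with comparably few states? Also, for square blocks the saving over $2^n$ is only subexponential. Curticapean~\cite{Cur} has recently shown how to compute $n\times n$ permanents in $O((2-\varepsilon)^n)$ ring operations for some $\varepsilon>0$. Can a bound of that form be obtained for Nishio?

\raggedright
\end{document}
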